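\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Pa}{Pa}
\newcommand{\T}{{\rm T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\wtd}{\widetilde}

\title{\bf Exact Recovery of Linear Causal Models via Cholesky Factorization:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The directed acyclic graph (DAG) of a linear causal model can be estimated by a pivoted
Cholesky factorization of a covariance estimate. Cai, Li, Sun and Li state two exact recovery
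theorems for this algorithm, one for the ordering and one for the graph. Neither can be proved
at its printed strength, because a chain on three nodes refutes both. In this paper, we repair
the hypotheses of the ordering theorem and prove it in a few lines, with an optimal threshold.
The graph theorem then holds with its original constant, and no small-error approximation is
needed. For equal noise variances, the graph theorem needs no repair at all. The proofs treat
each step of the algorithm as the minimization of a quadratic form, and use no perturbation
theory for Cholesky factors or matrix inverses.
\end{abstract}

\section{Introduction}

Learning a causal graph from observational data requires assumptions that make the directions
of the edges identifiable. In a linear model, equality of the noise variances is one such
assumption \citep{pb}, and suitable inequalities between residual variances are enough
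\citep{park}.

Order search algorithms exploit these inequalities. \citet{cdw} repeatedly select the variable
with the least residual variance given those already selected, and analyze the method by
perturbing inverses of covariance submatrices. \citet{gda} proceed layer by layer. \citet{gta}
and \citet{dky} obtain sharper sample complexities from tail bounds for the individual residual
variances, and \citet{shin} observe that one-sided bounds suffice.

Factorization based algorithms perform this search inside a Cholesky factorization
\citep{cai,dn}. For their algorithm CDCF, \citet{cai} state deterministic guarantees that apply
to an arbitrary covariance estimate. Their argument consists of a perturbation lemma for the
Cholesky factor and its inverse, an induction over the layers, an alignment of the two factors
by a block permutation, and a limit in which the error tends to zero. We know of no other proof
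or correction of these guarantees.

\medskip
\noindent\textbf{Contributions:}
\begin{enumerate}
\item We show that Theorems 2.1 and 2.2 of \citet{cai} are false as printed, so a proof at full
strength does not exist.
\item We prove the conclusion of their Theorem 2.1 after two changes: the error bound covers more
than the diagonal of the covariance matrix, and the gap assumption covers every order within the
layers. Neither change can be omitted.
\item We prove their Theorem 2.2 on top of the repaired ordering theorem, with ``$\le$'' in place
of ``$\lesssim$''. If the noise variances do not decrease along edges, we prove it with no
hypothesis on the gap or on the diagonal.
\end{enumerate}
The induction on the selected set is that of \citet{cdw}. Writing a Schur complement as a minimum,
and deducing its monotonicity, is classical \citep{at}; \citet{shah} use the same variational
form for causal ordering at the population level. The normal equations and the comparison of a
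minimizer with a feasible point are standard in least squares. The point here is that these
facts, with Schur's norm bound, replace the whole perturbation analysis.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:main} gives the model, the algorithm, the counterexamples and the theorems.
Section~\ref{sec:end} summarizes what is and is not established. Appendix~\ref{sec:proofs}
contains the proofs.

\medskip
\noindent\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\max}$ for the largest
absolute entry, and $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row. The relation
$A\preceq A'$ means that $A'-A$ is positive semidefinite, and $\|x\|_\Sigma^2=x^\T\Sigma x$.

\section{Recover Linear Causal Models via Quadratic Minimization}\label{sec:main}

\subsection{Preliminaries and Assumptions}

Let the row vector $X=[X_1,\dots,X_p]$ satisfy
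\begin{equation}\label{model}
X=XT+N,
\end{equation}
where the pairs $i\to j$ with $T_{ij}\ne0$ form a DAG with at least one edge. Let $\Pa(j)$ be the
set of parents of $j$.

\medskip
\noindent\textbf{A1} The $N_i$ have mean zero, are uncorrelated, and have variances
$0<\sigma_i^2<\infty$.

\medskip
Put $B=I-T$, with columns $b_1,\dots,b_p$, and $\Sigma=\E(X^\T X)$. Then $Xb_j=N_j$, so
\begin{equation}\label{white}
\|By\|_\Sigma^2=\sum_i\sigma_i^2y_i^2\qquad(y\in\R^p).
\end{equation}
For a set of nodes $S$ and a node $j\notin S$, define
\[
\gF(j,S)=\{x\in\R^p: x_j=1,\ x_i=0\text{ for }i\notin S\cup\{j\}\},\qquad
v(j|S)=\min_{x\in\gF(j,S)}x^\T\Sigma x.
\]
Thus $v(j|S)$ is the residual variance in the linear regression of $X_j$ on $(X_i)_{i\in S}$.

\medskip
\noindent\textbf{Layer Decomposition}\;
Let $\gA_0=\emptyset$. The layer $\gL_\ell$ consists of the nodes outside $\gA_{\ell-1}$ whose
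parents all lie in $\gA_{\ell-1}$, and $\gA_\ell=\gA_{\ell-1}\cup\gL_\ell$. An ordering is
\emph{layered} if it lists $\gL_1$, then $\gL_2$, and so on. A layered ordering is topological,
i.e., parents precede their children. To \emph{recover the ordering exactly} is to output a
layered ordering. We call $S$ an \emph{$\ell$-prefix} if
$\gA_{\ell-1}\subseteq S\subsetneq\gA_\ell$.

Label the nodes in a layered order and put $U=\diag(\sigma_1,\dots,\sigma_p)B^{-1}$. The gap of
\citet{cai} is the minimum, over $s$ in an earlier layer than $t$, of
\begin{equation}\label{gap}
\sigma_t^2-\sigma_s^2+\sum_{k=s}^{t-1}U_{kt}^2=v(t\,|\,\{1,\dots,s-1\})-\sigma_s^2.
\end{equation}
The equality holds because $X_t=\sum_{k\le t}U_{kt}N_k/\sigma_k$, while $X_1,\dots,X_{s-1}$ and
$N_1,\dots,N_{s-1}$ have the same span. This gap depends on the order within the layers, which
\citet{cai} leave unspecified. Positivity for just one order is insufficient, by
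Proposition~\ref{prop}(c) below. We therefore minimize over all layered orders, which gives the
following assumption.

\medskip
\noindent\textbf{A2} $\Delta:=\min\{v(t|S)-\sigma_s^2\}>0$, where the minimum is over all $\ell$,
all $\ell$-prefixes $S$, all $s\in\gA_\ell\setminus S$ and all $t\notin\gA_\ell$.

\subsection{Algorithm}

CDCF takes a symmetric positive definite estimate $\wtd\Sigma$ of $\Sigma$. Suppose it has selected
a set $S$, initially empty, and has factored $\wtd\Sigma_{SS}=\wtd U^\T\wtd U$. For each $j\notin S$
it computes $\beta_j=\wtd U^{-\T}\wtd\Sigma_{Sj}$ and $\alpha_j^2=\wtd\Sigma_{jj}-\|\beta_j\|^2$.
It selects a node $t$ with the least $\alpha_t^2$ and appends the column $(\beta_t,\alpha_t)$ to
the factor. The new column of the inverse factor, scaled by $\alpha_t$, is
$(-\wtd U^{-1}\beta_t,1)$. We regard it as a vector $\wtd b_t\in\gF(t,S)$.

For $x\in\gF(j,S)$, expanding the square gives
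$x^\T\wtd\Sigma x=\|\wtd Ux_S+\beta_j\|^2+\alpha_j^2$. Hence $\alpha_j^2$ equals
$\wtd v(j|S):=\min_{x\in\gF(j,S)}x^\T\wtd\Sigma x$, and one step of CDCF reads
\begin{equation}\label{step}
(t,\wtd b_t)\ \text{ minimizes }\ x^\T\wtd\Sigma x\ \text{ over all pairs }(j,x)
\text{ with }j\notin S,\ x\in\gF(j,S).
\end{equation}
We use nothing else about the factorization, and ties may be broken arbitrarily.

The matrix $\wtd B=[\wtd b_1,\dots,\wtd b_p]$ estimates $B$. The output graph has the edge
$i\to j$ when $i\ne j$ and $|\wtd B_{ij}|\ge\omega/2$, where $\omega=\min_{T_{ij}\ne0}|T_{ij}|$.
This is the truncation level that the proof of \citet{cai} calls for.

\subsection{Exact Recovery}

Denote
\[
\mu=\|B\|_{2,\infty}\|B^\T\|_{2,\infty},\qquad
\rho=\frac{\max_i\sigma_i}{\min_i\sigma_i^2}.
\]
Under A1 and A2, Theorems 2.1 and 2.2 of \citet{cai} make the following two claims.
\begin{itemize}
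\item[\textbf{(O)}] If $\max_i|\Sigma_{ii}-\wtd\Sigma_{ii}|\le\epsilon_d<\Delta/4$, then CDCF
recovers the ordering exactly.
\item[\textbf{(G)}] If, in addition, $\|\Sigma-\wtd\Sigma\|\lesssim\omega^2/(8\rho^2\mu^2)$, then
CDCF recovers the graph exactly.
\end{itemize}

\begin{proposition}[Counterexamples]\label{prop}\leavevmode

\noindent{\bf (a)} Claim (O) fails on a three-node chain with equal noise variances. It fails even
when the diagonal of $\wtd\Sigma$ is exact, and it also fails when $\|\Sigma-\wtd\Sigma\|<\Delta/4$.

\noindent{\bf (b)} Claim (G) fails on a three-node chain, whatever positive absolute constant is
implied by ``$\lesssim$''.

\noindent{\bf (c)} If the gap \eqref{gap} is positive for only one layered order, CDCF can fail
even when $\wtd\Sigma=\Sigma$.
\end{proposition}

A chain has only one layered order, so (a) and (b) do not depend on how A2 is read. The error in
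the original proof of (O) lies in its steps (f) and (j). They apply a bound on the squared norms
of whole columns of the Cholesky factor to truncated columns, which the diagonal of $\wtd\Sigma$
does not control.

Let $\bar\sigma$ be the largest $\sigma_i$ outside the last layer.

\begin{theorem}[Exact recovery of the ordering]\label{thm:order}
Assume A1 and A2, and let $\wtd\Sigma$ be symmetric positive definite. CDCF recovers the ordering
exactly under either of the following conditions.

\noindent{\bf (a)} $|\wtd v(j|S)-v(j|S)|<\Delta/2$ for all prefixes $S$ and all $j\notin S$.

\noindent{\bf (b)} $(1-\eta)\Sigma\preceq\wtd\Sigma\preceq(1+\eta)\Sigma$ for some
$0\le\eta<\Delta/(2\bar\sigma^2+\Delta)$.
\end{theorem}

Condition (a) is the usual requirement in order search, and it is what steps (f) and (j) take for
granted. The hypothesis of (O) supplies it only for $S=\emptyset$. Condition (b) concerns the input
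matrix directly. It holds, for example, if
$\|\Sigma-\wtd\Sigma\|<\lambda_{\min}(\Sigma)\Delta/(2\bar\sigma^2+\Delta)$. The appendix shows that
the threshold in (b) cannot be increased for any values of $\bar\sigma$ and $\Delta$.

\medskip
\noindent\textbf{Sample complexity for the ordering.}\;
Let $N$ be a Gaussian vector, let $\mathbf X\in\R^{n\times p}$ hold $n\ge p$ independent
observations, and let $\wtd\Sigma=\mathbf X^\T\mathbf X/n$. The matrix $\mathbf XU^{-1}$ has
independent standard normal entries. With probability at least $1-\epsilon$, all singular values
of such a matrix lie in $[(1-\tau)\sqrt n,(1+\tau)\sqrt n]$, where
$\tau=(\sqrt p+\sqrt{2\log(2/\epsilon)})/\sqrt n$ \citep[Corollary 5.35]{ver}. For $\tau\le1$ this
gives the matrix inequalities in (b) with $\eta=3\tau$. It therefore suffices that
\[
n>9\,(1+2\bar\sigma^2/\Delta)^2\bigl(\sqrt p+\sqrt{2\log(2/\epsilon)}\bigr)^2.
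\]
From (O), \citet{cai} deduce the rate $O(\mathcal M^2\log(p/\epsilon))$, with
$\mathcal M=\max_i\Sigma_{ii}$. That rate cannot hold for this estimator. A chain with weights
$1/2$ and unit noise variances has $\Delta=1/4$ and $\mathcal M<4/3$ for every $p$, yet for $n<p$
the matrix $\wtd\Sigma$ is singular and CDCF meets a zero pivot.

\begin{theorem}[Exact recovery of the structure]\label{thm:graph}
Assume A1, and let $\wtd\Sigma$ be symmetric with
\[
\|\Sigma-\wtd\Sigma\|\le\frac{\omega^2}{8\rho^2\mu^2}.
\]
Then $\wtd\Sigma$ is positive definite. Moreover $\|\wtd B-B\|_{\max}\le 6\omega/23$, so that CDCF
recovers the graph exactly, in either of the following cases.

\noindent{\bf (a)} The output ordering is topological, as it is under the hypotheses of
Theorem~\ref{thm:order}.

\noindent{\bf (b)} $\sigma_i\le\sigma_j$ for every edge $i\to j$.
\end{theorem}

Case (a) is (G) with the repaired ordering hypothesis. Case (b) includes equal noise variances,
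and there it proves (G) without using A2 or the bound on $\epsilon_d$.

\section{Conclusion}\label{sec:end}

An accurate diagonal does not guarantee that CDCF finds the ordering, but relative accuracy of
the quadratic form does. Once the ordering is correct, the spectral condition of \citet{cai}
gives the graph. For equal noise variances that condition alone suffices. All three positive
statements follow from the minimization \eqref{step}. We do not recover the logarithmic sample
complexity claimed for the ordering. It fails for the sample covariance, and we make no claim
about it for regularized estimators.

\appendix
\section{Proofs}\label{sec:proofs}

We begin with a comparison of norms. It involves only the true model, and only
Theorem~\ref{thm:graph} uses it.

\begin{lemma}\label{lem}
Assume A1 and $\min_i\sigma_i=1$. Put $R=\|B\|_{2,\infty}$, $\kappa=\mu/\omega$ and $a=\omega/R$.
For all $x\in\R^p$ and all $j$,
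\[
\|x\|_{\max}\le R\|x\|_\Sigma,\qquad
\|x\|\le\tfrac32\kappa\|x\|_\Sigma,\qquad
\|b_j\|\le\kappa a.
\]
\end{lemma}

\begin{proof}
The largest column norm of $B$ is $C=\mu/R=\kappa a$, which is the third bound. Write $x=By$. Then
$\|y\|\le\|x\|_\Sigma$ by \eqref{white}, and Cauchy--Schwarz in each row gives the first bound.

For the second, it is enough to show $\|B\|\le\frac32\kappa$. Schur's bound says that $\|T\|^2$ is
at most the largest absolute row sum times the largest absolute column sum
\citep[Section 2.3]{gvl}. Since $|T_{ij}|\le T_{ij}^2/\omega$, we get
$\|T\|^2\le(R^2/\omega)(C^2/\omega)=\kappa^2$. The graph has an edge, so
$\mu=RC\ge1+\omega^2\ge2\omega$, i.e., $\kappa\ge2$. Hence $\|B\|\le1+\kappa\le\frac32\kappa$.
\end{proof}

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:order}.}
Suppose the selected set $S$ is an $\ell$-prefix, as it is at the start. Take
$s\in\gA_\ell\setminus S$ and any $t\notin\gA_\ell$. The parents of $s$ lie in $S$, so
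$b_s\in\gF(s,S)$ and $v(s|S)\le\sigma_s^2$. By A2, $v(t|S)\ge\sigma_s^2+\Delta$. Under (a), this
gives $\wtd v(s|S)<\wtd v(t|S)$ at once. Under (b), inequalities between quadratic forms pass to
their minima, and $\eta(2\sigma_s^2+\Delta)<\Delta$, so
\[
\wtd v(s|S)\le(1+\eta)\sigma_s^2<(1-\eta)(\sigma_s^2+\Delta)\le\wtd v(t|S).
\]
In both cases $t$ is not selected. The next node therefore lies in $\gA_\ell\setminus S$, and by
induction the output ordering is layered. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:graph}.}
Divide $\Sigma$ and $\wtd\Sigma$ by $\min_i\sigma_i^2$, which does not affect \eqref{step}. Since
$\rho\ge1/\min_i\sigma_i$, we are now in the setting of Lemma~\ref{lem}, and $E=\Sigma-\wtd\Sigma$
satisfies $\|E\|\le1/(8\kappa^2)$. The lemma gives $|x^\T Ex|\le\frac9{32}\|x\|_\Sigma^2$, so
$\wtd\Sigma$ is positive definite.

Consider a step at which $S$ contains the parents of all its members. Let $t$ be the selected
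node, and put $h=\wtd b_t-b_t$ and $d=\|h\|_\Sigma$. The vector $h$ is supported on $S\cup\Pa(t)$,
which contains neither $t$ nor a descendant of $t$. So $Xh$ is uncorrelated with $N_t=Xb_t$.
Together with the lemma, this gives
\begin{equation}\label{facts}
h^\T\Sigma b_t=0,\qquad \|h\|\le\tfrac32\kappa d,\qquad
\|\wtd b_t\|\le\kappa\bigl(a+\tfrac32d\bigr).
\end{equation}

\noindent\textbf{(a)} If the ordering is topological, every step is of this kind and has
$\Pa(t)\subseteq S$. Then $h$ is supported on $S$, and the minimality of $\wtd b_t$ on $\gF(t,S)$
gives $h^\T\wtd\Sigma\wtd b_t=0$. By \eqref{facts},
\[
d^2=h^\T\Sigma\wtd b_t=h^\T E\wtd b_t\le\tfrac3{16}ad+\tfrac9{32}d^2.
\]
Thus $d\le6a/23$, and $\|h\|_{\max}\le Rd\le6\omega/23<\omega/2$. Truncation at $\omega/2$
therefore keeps exactly the true edges.

\smallskip
\noindent\textbf{(b)} By induction and (a), it suffices to show that $\Pa(t)\subseteq S$. Suppose
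that $t$ has a parent $u\notin S$. The $u$th entry of $\wtd b_t$ is zero, so
$\omega\le|T_{ut}|=|h_u|\le Rd$, i.e., $d\ge a>0$. Starting from $t$, move repeatedly to a parent
outside $S$. This ends at an ancestor $s\notin S$ with $\Pa(s)\subseteq S$, and
$\sigma_s\le\sigma_t$. Since $b_s\in\gF(s,S)$, \eqref{step} gives
$\wtd b_t^\T\wtd\Sigma\wtd b_t\le b_s^\T\wtd\Sigma b_s$. Also
$\|\wtd b_t\|_\Sigma^2=\sigma_t^2+d^2$ by \eqref{facts}. Hence
\[
d^2\le\|\wtd b_t\|_\Sigma^2-\|b_s\|_\Sigma^2
\le\|E\|\bigl(\|\wtd b_t\|^2+\|b_s\|^2\bigr)
\le\tfrac18\Bigl(\bigl(a+\tfrac32d\bigr)^2+a^2\Bigr)\le\tfrac{29}{32}d^2,
\]
a contradiction. \qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop}.}
For $0<\delta\le1/4$, take
\[
X_1=N_1,\quad X_2=4X_1+N_2,\quad X_3=\tfrac12X_2+N_3,\qquad
(\sigma_1^2,\sigma_2^2,\sigma_3^2)=(1,1,\tfrac34+\delta).
\]
Then
\[
\Sigma=\begin{bmatrix}1&4&2\\4&17&17/2\\2&17/2&5+\delta\end{bmatrix},\qquad
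\Delta=\min\{16,\ 4+\delta,\ \delta\}=\delta.
\]

\noindent\textbf{(a)} The estimate $\diag(1,17,5+\delta)$ has the exact diagonal, and CDCF returns
the wrong ordering $(1,3,2)$. Next, let $\wtd\Sigma$ be $\Sigma$ with $\delta/8$ added to the
$(1,1)$ entry. The diagonal error and the spectral error both equal $\Delta/8$. CDCF selects
node~1 first, and
\[
\wtd v(2|\{1\})-\wtd v(3|\{1\})
=\Bigl(17-\frac{16}{1+\delta/8}\Bigr)-\Bigl(5+\delta-\frac4{1+\delta/8}\Bigr)
=\frac{\delta(4-\delta)}{8+\delta}>0.
\]
The output is again $(1,3,2)$. For $\delta=1/4$ the noise variances are equal.

\smallskip
\noindent\textbf{(b)} For the second estimate $\wtd B_{23}=0$, so the edge $2\to3$ is missed at
every truncation level. We have $\omega=1/2$, $\mu=17$ and $\rho\le4/3$ for all $\delta$. As
$\delta\to0$, the quantity $\omega^2/(8\rho^2\mu^2)$ stays bounded away from zero, while
$\|\Sigma-\wtd\Sigma\|=\delta/8\to0$.

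\smallskip
\noindent\textbf{(c)} Take $X_1=N_1$, $X_2=N_2$ and $X_3=\frac12X_1+2X_2+N_3$, with noise variances
$(4,1,1)$. For the layered order $(1,2,3)$, the gap \eqref{gap} is $\min\{6-4,\,5-1\}=2$. On input
$\Sigma$, CDCF selects node~2 first. Since $v(3|\{2\})=2<4=v(1|\{2\})$, it then selects node~3
before its parent~1. \qed

\medskip
\noindent\textbf{Optimality of the threshold in Theorem~\ref{thm:order}(b).}
Fix $\bar\sigma,\Delta>0$ and $\Delta/(2\bar\sigma^2+\Delta)<\eta<1$. For $0<w<1$, let $X_1=N_1$ and
$X_2=wX_1+N_2$, with $\sigma_1=\bar\sigma$ and $\sigma_2^2=(1-w^2)\bar\sigma^2+\Delta$. This model
has gap $\Delta$. Let $\wtd\Sigma$ be the covariance matrix obtained by multiplying $\sigma_1^2$ by
$1+\eta$ and $\sigma_2^2$ by $1-\eta$. By \eqref{white},
$(1-\eta)\Sigma\preceq\wtd\Sigma\preceq(1+\eta)\Sigma$. As $w\to0$,
\[
\wtd\Sigma_{22}\to(1-\eta)(\bar\sigma^2+\Delta)<(1+\eta)\bar\sigma^2=\wtd\Sigma_{11}.
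\]
So for small $w$, CDCF selects node~2 before its parent. \qed

\end{document}
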